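# The $r$-sets-Douglas–Rachford Operator Without Feasibility: Displacement Ranges and Minkowski Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $r$-sets-Douglas–Rachford (DR) operator averages the identity with a composition of $r$ reflections in convex sets. For $r>2$, its iteration need not solve the convex feasibility problem. We determine what it does instead. For arbitrary closed convex sets in a Hilbert space, we give a formula for the closure of its displacement range. If $r$ is even and at most one set is unbounded, the steps of the iteration converge in norm to the least-norm point of $C_0-C_1+\cdots-C_{r-1}$. This gives a method, without a product space, for projecting onto Minkowski sums of bounded convex sets. The error is $O(k^{-1/4})$, the exponent is sharp for every even $r\ge4$, and convergence is linear for polytopes. If $r$ is odd and the sets are bounded, the iteration finds an equilibrium of a zero-sum game. Finally, the cyclic $r$-sets-DR algorithm approaches a limit cycle for all families of $m\geq3$ compact convex sets in Euclidean space if and only if $r$ is odd or $\gcd(m,r-1)=1$.

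## 1 Introduction

Let $C_0,\dots,C_{r-1}$, $r\geq2$, be nonempty closed convex subsets of a real Hilbert space $\mathcal H$. Write $P_C$ for the metric projection onto $C$ and $\mathcal R_C=2P_C-\mathrm{Id}$ for the reflection. We study the $r$-sets-DR operator and its iteration,
$$\mathcal T:=\tfrac12\big(\mathrm{Id}+\mathcal R_{C_{r-1}}\cdots\mathcal R_{C_0}\big),\qquad x^{k+1}=\mathcal T(x^k).\tag{1.1}$$
Evaluating $\mathcal T(x^k)$ produces one projection $p_i^k\in C_i$ for each $i$. We call these points the *shadows*, and $s^k:=x^k-x^{k+1}$ the *step*.

For $r=2$, the shadows converge weakly to a common point of the sets whenever there is one [23]. Aragón Artacho, Borwein and Tam [1] showed that this fails for $r=3$. Later work looked for ways around the failure. Censor and Mansour [15] studied $\mathcal T$ when the intersection has nonempty interior. Under that assumption, Aragón Artacho, Censor and Gibali [2] proved convergence of a cyclic algorithm built from overlapping $r$-sets-DR operators. In their experiments, $r>2$ was faster than both $r=2$ and the product space method. More general orders are treated in [5], and a randomized version for consistent linear systems in [18].

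For two sets, the theory needs no feasibility assumption. The steps converge to the least-norm point of $\overline{C_0-C_1}$ (Bauschke, Combettes and Luke [8]). The shadows converge weakly when the distance between the sets is attained (Bauschke and Moursi [10]). The range of $\mathrm{Id}-\mathcal T$ was described by Bauschke, Hare and Moursi [9]; see also [4].

We know of no counterpart for $r>2$. The closest general result is [11, Theorem 4.1]: up to closure, the displacement range of a composition of nonexpansive operators is the sum of their displacement ranges, provided that all factors but one are averaged. That formula already fails for two reflections [11, Example 4.3].

In this paper we develop the theory for every $r$. The two-set feasibility problem can be written as $C_0\cap C_1\neq\emptyset$ or as $0\in C_0-C_1$. It turns out that $\mathcal T$ extends the second formulation. Our results are the following.

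1. For arbitrary closed convex sets, the range of $\mathrm{Id}-\mathcal T$ has the same closure as an explicit convex set built from the $C_i$ and their barrier cones (Theorem 3.3).
2. If $r$ is even and at most one set is unbounded, the shadows form a minimizing sequence for
$$\min\{\|p_0-p_1+\cdots-p_{r-1}\| : p_i\in C_i\},\tag{1.2}$$
with no constraint qualification (Theorem 4.1). The steps converge with error $O(k^{-1/4})$, and linearly for polytopes. For $r\ge4$ the exponent is sharp, and the individual shadows can fail to converge.
3. If $r$ is odd and the sets are bounded, the shadows converge weakly to an equilibrium of a zero-sum game (Theorem 4.5).
4. The cyclic algorithm of [2], on $m\ge3$ sets, can escape to infinity at a linear speed exactly when $r>2$. With bounded sets, this can happen exactly when $r$ is even and $\gcd(m,r-1)>1$ (Theorem 5.2).

Section 2 collects the tools. Section 3 treats arbitrary sets, Section 4 identifies the problems that $\mathcal T$ solves, and Section 5 concerns the cyclic algorithm. Section 6 contains the limiting examples.

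## 2 Preliminaries

Throughout, $\mathcal H\ne\{0\}$, and all sets onto which we project are nonempty, closed and convex. A point $p\in C$ equals $P_C(x)$ if and only if
$$\langle x-p,\,y-p\rangle\le0\quad\text{for all }y\in C.\tag{2.1}$$
Let $\sigma_C(b):=\sup_{y\in C}\langle b,y\rangle$. The *barrier cone* $\operatorname{bar}C:=\{b:\sigma_C(b)<\infty\}$ is convex and contains every $x-P_C(x)$. It equals $\mathcal H$ when $C$ is bounded.

For a convex set $Z$, the *strong relative interior* $\operatorname{sri}Z$ consists of those $w\in Z$ for which the cone generated by $Z-w$ is a closed subspace. In finite dimension it is the relative interior. *Linear convergence* means an error $O(\theta^k)$ with some $\theta<1$.

**Definition 2.1.** An operator $U:\mathcal H\to\mathcal H$ is *nonexpansive* if it is $1$-Lipschitz. It is *averaged* if $U=(1-\alpha)\mathrm{Id}+\alpha N$ with $N$ nonexpansive and $\alpha\in(0,1)$. It is *firmly nonexpansive* if one can take $\alpha=1/2$ or, equivalently, if
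$$\|Ux-Uy\|^2+\|(x-Ux)-(y-Uy)\|^2\le\|x-y\|^2\quad\text{for all }x,y.\tag{2.2}$$

Reflections are nonexpansive, so $\mathcal T$ is firmly nonexpansive. Compositions of averaged operators are averaged. For part (i) of the next theorem see [3, 21], and for the other parts see [7].

**Theorem 2.2.** *Let $U:\mathcal H\to\mathcal H$ be averaged.*

*(i) The set $\overline{\operatorname{ran}}(\mathrm{Id}-U)$ is convex. Its least-norm point $v_U$ satisfies $U^kx-U^{k+1}x\to v_U$ and $U^kx/k\to-v_U$ in norm, for every $x$.*

*(ii) If $\operatorname{Fix}U\neq\emptyset$, every orbit converges weakly to a fixed point. A fixed point exists if $U$ has bounded range.*

*(iii) If $y^j\rightharpoonup y$ and $y^j-Uy^j\to w$, then $y-Uy=w$.*

An operator on a Euclidean space is *piecewise affine* if it is affine on each of finitely many polyhedra covering the space. Projections onto polytopes have this property, and it is preserved by sums and compositions. The following consequence of Robinson's error bound is standard.

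**Lemma 2.3.** *If $U$ is firmly nonexpansive and piecewise affine, and $v_U=0$, then every orbit converges linearly to a fixed point.*

**Proof.** The range of $\mathrm{Id}-U$ is a finite union of polyhedra. It is therefore closed, so $F:=\operatorname{Fix}U\ne\emptyset$. By [22], there is $\kappa>1$ such that $\operatorname{dist}(x,F)\le\kappa\|x-Ux\|$ whenever $\|x-Ux\|$ is small enough. For such $x$, (2.2) gives
$$\operatorname{dist}(Ux,F)^2\le(1-\kappa^{-2})\operatorname{dist}(x,F)^2.$$
This applies eventually along every orbit. Distances to fixed points do not increase, so $U^kx$ is within $2\operatorname{dist}(U^kx,F)$ of the limit. ∎

The next lemma is a form of the argument of Brezis and Haraux [14].

**Lemma 2.4.** *Let $U$ be averaged, and let $Z\supseteq\operatorname{ran}(\mathrm{Id}-U)$ be convex. Suppose that*
$$\gamma(w):=\sup_{x\in\mathcal H}\big(\|Ux+w\|^2-\|x\|^2\big)<\infty\quad\text{for all }w\in Z.$$
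*Then $\operatorname{sri}Z\subseteq\operatorname{ran}(\mathrm{Id}-U)$ and $Z\subseteq\overline{\operatorname{ran}}(\mathrm{Id}-U)$.*

**Proof.** Put $A:=\mathrm{Id}-U$. Expanding the square gives $2\langle w-Ax,x\rangle\le\gamma(w)$.

Fix $w\in Z$, and let $Y$ be the closed span of $Z-w$. For $\varepsilon>0$, the map $x\mapsto(Ux+w)/(1+\varepsilon)$ is a strict contraction of $Y$ into itself. Its fixed point satisfies $\varepsilon x_\varepsilon=w-Ax_\varepsilon$. Hence $2\varepsilon\|x_\varepsilon\|^2\le\gamma(w)$, and $Ax_\varepsilon\to w$ as $\varepsilon\to0$.

For every $w'\in Z$,
$$\langle w'-w,x_\varepsilon\rangle=\langle w'-Ax_\varepsilon,x_\varepsilon\rangle-\varepsilon\|x_\varepsilon\|^2\le\gamma(w')/2.$$
If $w\in\operatorname{sri}Z$, it follows that $\langle y,x_\varepsilon\rangle$ is bounded for each $y\in Y$. By the uniform boundedness principle, $(x_\varepsilon)$ is bounded. Theorem 2.2(iii) now gives $w\in\operatorname{ran}A$. ∎

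## 3 The displacement range of the $r$-sets-Douglas–Rachford operator

In a reflection, the midpoint belongs to the set and the movement is normal to the set at that midpoint. We relax the second requirement.

**Definition 3.1.** A *chain* is a tuple $(z_0,\dots,z_r)\in\mathcal H^{r+1}$. Its *midpoints*, *half-steps* and *displacement* are
$$q_i:=\frac{z_i+z_{i+1}}2,\qquad b_i:=\frac{z_i-z_{i+1}}2\quad(0\le i<r),\qquad w:=\frac{z_0-z_r}2.$$
The chain is *admissible* if $q_i\in C_i$ and $b_i\in\operatorname{bar}C_i$ for all $i$. Its *defect* is then
$$c:=\sum_{i=0}^{r-1}\big(\sigma_{C_i}(b_i)-\langle b_i,q_i\rangle\big)\in[0,\infty).$$
We denote by $Z$ the set of displacements of admissible chains.

The set $Z$ is convex, being a linear image of a convex set. The *reflection chain* of $x$ is given by $x_0=x$ and $x_{i+1}=\mathcal R_{C_i}x_i$. Its midpoints are the shadows $p_i=P_{C_i}x_i$, and its half-steps are $n_i=x_i-p_i$. It is admissible, with defect $0$ and displacement $x-\mathcal Tx$.

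Any two chains $(x_i)$ and $(z_i)$, with midpoints and half-steps $(p_i,n_i)$ and $(q_i,b_i)$, satisfy
$$\|x_i-z_i\|^2-\|x_{i+1}-z_{i+1}\|^2=4\langle p_i-q_i,\,n_i-b_i\rangle.\tag{3.1}$$

**Lemma 3.2.** *Let $(z_i)$ be admissible, with displacement $w$ and defect $c$. For all $x,y\in\mathcal H$,*
$$\langle x-\mathcal Tx-w,\,x-z_0\rangle\ge\|x-\mathcal Tx-w\|^2-c,\tag{3.2}$$
$$\|\mathcal Tx+w-y\|^2\le\|x-y\|^2+2c+\|z_0-y\|^2.\tag{3.3}$$

**Proof.** Let $(x_i)$ be the reflection chain of $x$. By (2.1), $\langle p_i-q_i,n_i\rangle\ge0$. Also, $\langle p_i,b_i\rangle\le\sigma_{C_i}(b_i)$. Summing (3.1) therefore gives
$$\|x-z_0\|^2-\|x_r-z_r\|^2\ge-4c.$$
With $e:=x-\mathcal Tx-w$, we have $x_r-z_r=x-z_0-2e$, and (3.2) follows. In turn, (3.2) gives
$$\|x-y-e\|^2\le\|x-y\|^2+2c-\|e\|^2-2\langle e,z_0-y\rangle,$$
which implies (3.3). ∎

**Theorem 3.3.** *For arbitrary nonempty closed convex sets $C_0,\dots,C_{r-1}$,*
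$$\operatorname{sri}Z\subseteq\operatorname{ran}(\mathrm{Id}-\mathcal T)\subseteq Z\subseteq\overline{\operatorname{ran}}(\mathrm{Id}-\mathcal T).$$
*Consequently, the steps of (1.1) converge in norm to $v:=P_{\overline Z}(0)$, and $x^k/k\to-v$.*

**Proof.** Reflection chains give the middle inclusion. By (3.3) with $y=0$, Lemma 2.4 gives the other two. The limits follow from Theorem 2.2(i). ∎

**Example 3.4.** For $r=2$, the only relation between the midpoints and half-steps is $q_0-b_0=q_1+b_1$, and $w=b_0+b_1$. Thus
$$Z=(C_0-C_1)\cap(\operatorname{bar}C_0+\operatorname{bar}C_1),$$
in agreement with [9].

The usual estimates for the steps of an averaged iteration require $v\in\operatorname{ran}(\mathrm{Id}-\mathcal T)$. For $r\ge4$ this can fail even for compact sets (Example 6.2). The weaker condition $v\in Z$ still gives a rate.

**Theorem 3.5.** *Suppose that $v$ is the displacement of an admissible chain $(z_i)$ with defect $c$. Put $K:=\|x^0-z_0\|^2+2c$. Then*
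$$\|x^k+kv-z_0\|^2\le\|x^0-z_0\|^2+2ck\qquad(k\ge0),\tag{3.4}$$
$$\|s^k-v\|^2\le\|s^k\|^2-\|v\|^2\le\frac{18K}{\sqrt{k+1}}\qquad(k\ge3).\tag{3.5}$$
*If $c=0$, the last bound can be replaced by $K/k$.*

**Proof.** Put $u^j:=x^j+jv-z_0$ and $g_j:=\langle v,s^j-v\rangle$. By (2.1), $g_j\ge0$. Since
$$\|s^j\|^2-\|v\|^2=\|s^j-v\|^2+2g_j,$$
the first inequality in (3.5) holds.

We have $u^{j+1}=u^j-(s^j-v)$. Expanding the square and using (3.2) gives
$$\|u^{j+1}\|^2\le\|u^j\|^2-\|s^j-v\|^2-2jg_j+2c.$$
Thus, for $n\ge1$,
$$\|u^n\|^2+\sum_{j<n}\big(\|s^j-v\|^2+2jg_j\big)\le\|u^0\|^2+2cn\le nK.\tag{3.6}$$
This proves (3.4). It also proves the assertion for $c=0$, because $\|s^j\|$ is nonincreasing.

For general $c$, we compare the orbit with its own time shifts. Let $t:=\lfloor\sqrt{k+1}\rfloor\ge2$. For $1\le h\le t$, define
$$E_h(j):=\|x^j-x^{j+h}\|^2-h^2\|v\|^2=\|u^j-u^{j+h}\|^2+2h\sum_{i=j}^{j+h-1}g_i\ge0.$$
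By (3.6),
$$E_h(t)\le2\|u^t\|^2+2\|u^{t+h}\|^2+2\sum_{i=t}^{t+h-1}ig_i\le2tK+2(t+h)K\le6tK.$$
By (2.2), $E_h(j+1)\le E_h(j)-\|s^j-s^{j+h}\|^2$. Consequently,
$$E_h(j)\le6tK\quad(j\ge t),\qquad\sum_{j\ge t}\|s^j-s^{j+h}\|^2\le6tK.\tag{3.7}$$

Consider the disjoint blocks $I_l:=\{lt,\dots,lt+t-1\}$, $1\le l\le t-1$. All their indices are at most $k$, and the mean of the steps over $I_l$ is $(x^{lt}-x^{lt+t})/t$. The variance identity gives
$$\|s^k\|^2-\|v\|^2\le\frac1t\sum_{i\in I_l}\|s^i\|^2-\|v\|^2=\frac{E_t(lt)}{t^2}+\frac1{t^2}\sum_{\substack{i,j\in I_l\\ i<j}}\|s^i-s^j\|^2.$$
By (3.7), the last sums total at most $6t(t-1)K$ over all blocks. Averaging over $l$ yields $\|s^k\|^2-\|v\|^2\le12K/t$. Since $\sqrt{k+1}<t+1\le3t/2$, (3.5) follows. ∎

**Remark 3.6.** Theorems 3.3 and 3.5 also hold for compositions of the maps $2\operatorname{prox}_{f_i}-\mathrm{Id}$, with $f_i$ proper, lower semicontinuous and convex. Call a chain admissible when $q_i\in\operatorname{dom}f_i$ and $b_i\in\operatorname{dom}f_i^*$. Its defect is the sum of the numbers $c_i:=f_i(q_i)+f_i^*(b_i)-\langle q_i,b_i\rangle$. For $n_i\in\partial f_i(p_i)$, the Fenchel–Young inequality gives $\langle p_i-q_i,n_i-b_i\rangle\ge-c_i$, and the proofs are otherwise unchanged.

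We shall also need Svaiter's theorem [23] for $r$ sets.

**Theorem 3.7.** *If $\operatorname{Fix}\mathcal T\ne\emptyset$, then $x^k$ converges weakly to a fixed point $z$, and its shadows converge weakly to the shadows of $z$.*

**Proof.** By Theorem 2.2, $x^k\rightharpoonup z\in\operatorname{Fix}\mathcal T$ and $s^k\to0$. Let $(x_i^k)$ and $(z_i)$ be the reflection chains of $x^k$ and $z$. They are bounded, $z_r=z_0$, and $x_r^k-x_0^k\to0$. Summing (3.1) gives
$$\sum_i\big(\langle p_i^k-q_i,n_i^k\rangle+\langle q_i-p_i^k,b_i\rangle\big)\to0.$$
All $2r$ terms are nonnegative by (2.1), so each tends to zero.

Let $(\bar x_i)$ be a weak cluster point of the chains $(x_i^k)$, with midpoints $\bar p_i\in C_i$ and half-steps $\bar n_i$. Then $\langle q_i-\bar p_i,b_i\rangle=0$. Moreover, (2.1) gives
$$\langle\bar p_i-q_i,n_i^k\rangle\le\langle p_i^k-q_i,n_i^k\rangle\to0.$$
Thus $\langle\bar p_i-q_i,\bar n_i-b_i\rangle\le0$. By (3.1), $\|\bar x_i-z_i\|$ is nondecreasing in $i$. It vanishes at $i=r$, so $\bar x_i=z_i$ for every $i$. ∎

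## 4 The problems that the operator solves

Put $M:=\sum_{i=0}^{r-1}(-1)^iC_i$. Every chain satisfies
$$(-1)^iz_i=z_0-2\sum_{j<i}(-1)^jq_j.\tag{4.1}$$
In particular, the alternating sum of the shadows of $x$ equals $x-\mathcal Tx$ for even $r$, and $\mathcal Tx$ for odd $r$.

**Theorem 4.1.** *Let $r$ be even, and let at most one of the $C_i$ be unbounded. Then $Z=M$, this set is closed, and $v=P_M(0)$. For every $x^0$, the following hold.*

*(i) The steps $s^k=\sum_i(-1)^ip_i^k$ satisfy $\|s^k-v\|=O(k^{-1/4})$, and $\|x^k/k+v\|=O(k^{-1/2})$. If $x^0=0$ and $L:=\sum_i\sup_{p\in C_i}\|p\|<\infty$, then for $k\geq3$,*
$$\|s^k-v\|\le\frac{9L}{(k+1)^{1/4}},\qquad\Big\|\frac{x^k}k+v\Big\|\le\frac{2L}{\sqrt k}.\tag{4.2}$$

*(ii) The shadow tuples are bounded, and all their weak cluster points solve (1.2). They converge weakly if (1.2) has a unique solution or if $0\in\operatorname{sri}M$.*

*(iii) If $\mathcal H$ is finite-dimensional and the $C_i$ are polytopes, then $x^k+kv$ and all the shadows converge linearly.*

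**Proof.** By (4.1), $Z\subseteq M$. Conversely, take $q_i\in C_i$, and choose $j$ so that all sets other than $C_j$ are bounded. Put $z_j:=q_j$, and determine the rest of the chain from $z_i+z_{i+1}=2q_i$. Then $b_j=0$, while $\operatorname{bar}C_i=\mathcal H$ for $i\neq j$. The chain is admissible, so $Z=M$. This set is closed, since it is the sum of a weakly closed set and a weakly compact set.

(i) As $v\in Z$, Theorem 3.5 applies. For (4.2), put $\rho_i:=\sup_{p\in C_i}\|p\|$. Take the chain that starts at $z_0=0$ and whose midpoints solve (1.2). By (4.1), $\|b_i\|\le\rho_i+2\sum_{j<i}\rho_j$. Hence
$$c\le\sum_i2\rho_i\|b_i\|\le2L^2.$$
Substitute this into (3.4) and (3.5).

(ii) At least $r-1$ shadow sequences are bounded, and the alternating sum of all $r$ converges to $v$. So all are bounded. Every weak cluster tuple belongs to $\prod_iC_i$ and has alternating sum $v$, which also settles the case of a unique solution. If $0\in\operatorname{sri}M$, apply Theorems 3.3 and 3.7.

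(iii) Let $F_i$ be the face of $C_i$ on which $(-1)^i\langle v,\cdot\rangle$ is minimal. Since $v$ minimizes $\langle v,\cdot\rangle$ over $M$, we have $v\in\sum_i(-1)^iF_i$.

By (4.1) and (i), $n_i^k/k\to-(-1)^iv$. The point $p_i^k$ maximizes $\langle n_i^k/k,\cdot\rangle$ over $C_i$. For large $k$, none of the finitely many vertices outside $F_i$ maximizes this functional, so $p_i^k\in F_i$. From then on, the iteration and its shadows coincide with those of the $r$-sets-DR operator $\mathcal T_F$ of the faces.

The functional $\langle v,\cdot\rangle$ is constant on $F_i$, so $P_{F_i}(x+tv)=P_{F_i}(x)$ for all real $t$. Therefore $x$ and $x+tv$ have the same shadows for $\mathcal T_F$, and $\mathcal T_F(x+tv)=\mathcal T_Fx+tv$.

It follows that $x^k+kv$ is eventually an orbit of $U:=\mathcal T_F+v$. This operator is firmly nonexpansive and piecewise affine. By the first part of the proof, applied to the faces,
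$$\overline{\operatorname{ran}}(\mathrm{Id}-U)=\sum_i(-1)^iF_i-v\ni0.$$
Lemma 2.3 gives linear convergence of $x^k+kv$. The shadows for $\mathcal T_F$ are Lipschitz functions of this point, so they also converge linearly. ∎

The signs can be absorbed into the sets. Let $D_0,\dots,D_{m-1}$ be bounded closed convex sets, let $D:=D_0+\cdots+D_{m-1}$, and let $a\in\mathcal H$.

**Algorithm 4.2. Projection onto a Minkowski sum**

**Step 0.** Put $x^0=0$ and $k=0$.

**Step 1.** Put $y=x^k$. For $i=0,\dots,m-1$, replace $y$ by $y-2P_{D_i}(y)$.

**Step 2.** Put $d^k=(x^k-y)/2$ and $x^{k+1}=x^k+a-d^k$. Increase $k$ by one and repeat from Step 1.

**Corollary 4.3.** *Let $L:=\|a\|+\sum_i\sup_{p\in D_i}\|p\|$. Then $d^k\in D$ and, for $k\ge3$,*
$$\|d^k-P_D(a)\|\le\frac{9L}{(k+1)^{1/4}},\qquad\Big\|a-\frac{x^k}k-P_D(a)\Big\|\le\frac{2L}{\sqrt k}.$$
*For polytopes in a Euclidean space, $d^k\to P_D(a)$ linearly.*

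**Proof.** Append $D_m:=\{-a\}$, and also $\{0\}$ if needed to make the number of sets even. Put $C_i:=(-1)^iD_i$. Since
$$\mathcal R_{C_i}\big((-1)^iy\big)=(-1)^{i+1}\big(y-2P_{D_i}y\big),$$
the algorithm is (1.1), with $M=D-a$ and $s^k=d^k-a$. Apply Theorem 4.1. ∎

**Remark 4.4.** Algorithm 4.2 has no parameter and carries one vector between iterations. By comparison, the reflection method of Jegelka, Bach and Sra [19] for sums of base polytopes uses a product space when there are more than two summands. The block descent method of [24] keeps one vector per summand. The lifting bound of [20] does not apply here, because the answer is read from the steps and a fixed point need not exist.

Other one-vector methods are available, such as Gilbert's algorithm [17]. A Minkowski sum also appears when [11] is applied to the averaged operators $\mathrm{Id}-P_{D_i}$. We do not claim that Algorithm 4.2 is faster than these methods.

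We now turn to odd $r$. Consider the game in which player $i$ chooses $p_i\in C_i$ and pays
$$\langle p_i,\ p_{i+1}-p_{i+2}+\cdots-p_{i+r-1}\rangle,\tag{4.3}$$
with indices modulo $r$. Because $r$ is odd, the payments sum to zero. An *equilibrium* is a tuple in which each player's choice minimizes that player's payment, given the other choices.

**Theorem 4.5.** *Let $r$ be odd, and let all the $C_i$ be bounded. Then the fixed points of $\mathcal T$ are exactly the sums $\sum_i(-1)^ip_i$, where $(p_i)$ is an equilibrium of (4.3). For every $x^0$, the shadows converge weakly to an equilibrium, and $x^k$ converges weakly to its alternating sum.*

**Proof.** By (4.1), each tuple $(p_i)\in\prod_iC_i$ is the midpoint tuple of exactly one chain with $z_r=z_0$. This chain is $z_i=\sum_{l=0}^{r-1}(-1)^lp_{i+l}$. It is a reflection chain exactly when each $p_i$ maximizes $\langle z_i-p_i,\cdot\rangle$ over $C_i$, which is the equilibrium condition.

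Since $\mathcal T(\mathcal H)\subseteq M$ is bounded, a fixed point exists. Theorem 3.7 completes the proof. ∎

## 5 The cyclic algorithm without feasibility

Let $C_0,\dots,C_{m-1}$ be given, with $m\ge3$ and indices modulo $m$, and let $r\ge2$. For $d\geq1$, let $S_d$ be the $r$-sets-DR operator of the window
$$C_{(r-1)(d-1)},\ C_{(r-1)(d-1)+1},\ \dots,\ C_{(r-1)d}.$$
The algorithm of [2] is $x^{k+1}=S_{k+1}(x^k)$. For $r=2$, it is the method of Borwein and Tam [12]. Since $S_{d+m}=S_d$, we have $x^{lm}=Q^lx^0$ with $Q:=S_m\cdots S_1$.

Let $Z_d$ be the set of Definition 3.1 for the $d$th window, and put $W:=Z_1+\cdots+Z_m$. The closure statement in the next theorem also follows from Theorem 3.3 and [11].

**Theorem 5.1.** *For arbitrary nonempty closed convex sets,*
$$\operatorname{sri}W\subseteq\operatorname{ran}(\mathrm{Id}-Q)\subseteq W\subseteq\overline{\operatorname{ran}}(\mathrm{Id}-Q).$$
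*In particular, $x^{lm}/l\to-v_Q$, where $v_Q=P_{\overline W}(0)$.*

**Proof.** The middle inclusion follows by telescoping. Given $w_d\in Z_d$, apply (3.3) to $S_d$ with $y=-(w_1+\cdots+w_{d-1})$. Combining these $m$ inequalities shows that
$$\|Qx+w_1+\cdots+w_m\|^2-\|x\|^2$$
is bounded above in $x$. Lemma 2.4 and Theorem 2.2(i) finish the proof. ∎

Thus the algorithm escapes to infinity at a linear speed precisely when $v_Q\ne0$. We now determine the parameters that rule this out.

**Theorem 5.2.** *Let $m\ge3$, $r\ge2$ and $g:=\gcd(m,r-1)$.*

*(i) One has $v_Q=0$ for all families of closed convex sets in all Hilbert spaces if and only if $r=2$. For $r\ge3$, there is a counterexample consisting of affine subspaces of a Euclidean space.*

*(ii) One has $v_Q=0$ for all families of bounded closed convex sets if and only if $r$ is odd or $g=1$. Otherwise, there is a counterexample consisting of singletons.*

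*(iii) Let the sets be bounded. If $r$ is odd, or if $g=1$ and $\dim\mathcal H<\infty$, then each subsequence $(x^{lm+d})_{l\ge0}$ converges weakly.*

**Proof.** (i) For $r=2$ we use an observation of Borwein and Tam [12, 13]. If $x^0\in C_0$, the algorithm coincides with cyclic projections. Bauschke [6] proved that a finite composition of projections has minimal displacement vector zero. Hence $v_Q=0$.

For $r\ge3$, construct a graph whose edges have labels modulo $m$. Start with vertices $o,y_0,\dots,y_{m-1}$, and join $o$ to $y_i$ by an edge labelled $i$. For each $i$, add a directed path from $y_i$ to $y_{i+r-1}$, with new interior vertices and with $r-2$ edges labelled $i+1,\dots,i+r-2$.

The labels at $y_i$ are $i-1,i,i+1$, and those at an interior vertex are consecutive. Since $m\geq3$, there are no loops, and edges with the same label are disjoint.

Let $\mathcal H$ be the Euclidean space of real functions on the vertices. Define $C_j$ by the equation $x(o)=x(y_j)$, together with $x(\beta)=x(\alpha)+1$ for each path edge $\alpha\to\beta$ labelled $j$. The reflection in $C_j$ interchanges $x(o)$ and $x(y_j)$. On each of these path edges, it acts by
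$$(x(\alpha),x(\beta))\longmapsto(x(\beta)-1,\ x(\alpha)+1).$$
The reflections of a window starting at $i$ carry the value $x(o)$ to $y_i$, along the path, and back to $o$. On the way, the value increases by $r-2$. Therefore $x^k(o)=x^0(o)+k(r-2)/2$, and $v_Q\ne0$.

(ii) and (iii). If $r$ is odd, each $S_d$ has bounded range. Theorem 2.2(ii) then applies to $Q$ and to every cyclic shift of this composition.

Let $r$ be even. Both $g$ and $h:=(r-1)/g$ are odd. By Theorem 4.1, $Z_d$ is the alternating sum of the sets in its window. Write $\bar\imath$ for the remainder of $i$ modulo $g$.

The set $C_i$ occupies position $j\in\{0,\dots,r-1\}$ in exactly $g$ of the $m$ windows if $j\equiv i\pmod g$, and in none otherwise. The signs of the positions $\bar\imath,\bar\imath+g,\dots$ alternate. There are $h+1$ such positions if $\bar\imath=0$, and $h$ otherwise. By convexity,
$$W=\frac{g(h+1)}2\sum_{\bar\imath=0}(C_i-C_i)+\sum_{\bar\imath\ne0}\Big(\frac{g(h-1)}2(C_i-C_i)+(-1)^{\bar\imath}g\,C_i\Big).\tag{5.1}$$

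If $g=1$, then $W$ is convex and symmetric, so $v_Q=0$. In finite dimension we also have $0\in\operatorname{sri}W$, and $Q$ has a fixed point by Theorem 5.1. Then $x^{lm}$ converges, and so does $x^{lm+d}$ by continuity.

If $g>1$, take $C_1=\{a\}$ with $a\ne0$, and let all other sets be $\{0\}$. Then (5.1) gives $W=\{-ga\}$. ∎

**Example 5.3.** For six bounded sets and $r=4$,
$$W=3\big((C_0-C_0)+(C_3-C_3)-C_1+C_2-C_4+C_5\big).$$
The algorithm escapes at a linear speed exactly when this set omits the origin. That condition persists under small Hausdorff perturbations of the sets.

## 6 Demonstrations of sharpness

We give the examples for $r=4$. They extend to every even $r\geq4$ by appending pairs of copies of $\{0\}$, since $\mathcal R_{\{0\}}^2=\mathrm{Id}$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $x^0=0$.

**Example 6.1 (Both exponents in (4.2) are sharp).** For $\delta\in(0,1)$, put
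$$a_0=\delta e_1+\sqrt{1-\delta^2}\,e_3,\qquad a_1=e_3,\qquad a_2=\delta e_2+\sqrt{1-\delta^2}\,e_3.$$
Let $H_i:=\mathrm{Id}-2a_ia_i^{\mathsf T}$ and $H:=H_2H_1H_0$. The matrix $H$ is orthogonal, $\det H=-1$, and
$$\operatorname{tr}H=-3+8(1-\delta^2)-4(1-\delta^2)^2=1-4\delta^4.$$
So $H$ rotates a plane $\Pi$ through an angle $\varphi$ with $\cos\varphi=1-2\delta^4$. With $B:=(\mathrm{Id}+H)/2$, we have
$$\|x-Bx\|=\delta^2\|x\|,\qquad\|Bx\|=\sqrt{1-\delta^4}\,\|x\|\qquad(x\in\Pi).$$
Choose $x^*\in\Pi$ with $\|x^*\|=1/(6\delta)$. Let $C_i$ be the segment $[-a_i,a_i]$ for $i=0,1,2$, and let $C_3:=\{x^*-Bx^*\}$. All four sets lie in the unit ball.

Reflect $x\in\Pi$ successively in the three full lines $\mathbb Ra_i$. The result is $-Hx$. By (4.1), the shadows $t_ia_i$ satisfy
$$t_0a_0-t_1a_1+t_2a_2=x-Bx.$$
The first two coordinates give $|t_0|,|t_2|\le\delta\|x\|$, and then $|t_1|\le3\delta\|x\|$. If $\|x\|\le1/(3\delta)$, these shadows lie in the segments, and consequently $\mathcal Tx=x^*+B(x-x^*)$.

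Hence $x^*$ is fixed and $v=0$. By induction, $x^k=x^*-B^kx^*$, a point of $\Pi$ of norm at most $1/(3\delta)$. Therefore
$$\|s^k\|=\frac\delta6(1-\delta^4)^{k/2}.$$
For a given $k\ge1$, the choice $\delta^4=1/(k+1)$ yields
$$\|s^k-v\|\ge\frac1{10(k+1)^{1/4}}.$$
Also, $\|s^j-s^0\|\le j\delta^2\|s^0\|$. The choice $\delta^2=1/(k+1)$ therefore yields
$$\Big\|\frac{x^k}k+v\Big\|=\Big\|\frac1k\sum_{j<k}s^j\Big\|\ge\frac{\|s^0\|}2=\frac1{12\sqrt{k+1}}.$$

For two bounded sets, in contrast, a nearest pair $(q_0,q_1)$ exists, and the reflection chain of $q_0$ has displacement $v$ and defect zero. Theorem 3.5 then gives the faster orders $k^{-1/2}$ and $k^{-1}$.

**Example 6.2 (The shadows need not converge).** We show that the theorem of [10] does not extend to four compact sets in $\mathbb R^3$. A convex set with a similar zigzag of extreme points was used in [16] for under-relaxed projections.

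Let $\Sigma:=[-1,1]^2\times\{0\}$, and take
$$C_1=\{-e_2\},\qquad C_2=\Sigma,\qquad C_3=\{e_2\}.$$
Let $C_0$ be compact and convex, with $0\in C_0$. Then $M=C_0+\Sigma$ and $v=0$.

At a fixed point, $p_2=-p_0$ and $n_2=n_0-2e_2$. In particular, $p_0\in C_0\cap\Sigma$. For $y\in C_0\cap\Sigma$, (2.1) gives
$$2\langle e_2,y-p_0\rangle=\langle n_0,y-p_0\rangle+\langle n_2,-y-p_2\rangle\le0.$$
Thus $p_0$ maximizes the second coordinate over $C_0\cap\Sigma$.

We choose numbers $\eta_j\in(0,1]$ inductively, starting from $\eta_1=1$. Put
$$a_j':=((-1)^j,\eta_j,0),\qquad a_j:=((-1)^j,\eta_j,\eta_{j+1}),$$
$$K_j:=\operatorname{conv}\{e_1,-e_1,a_1,\dots,a_{j-1},a_j'\}.$$
The polytope $K_j$ depends only on $\eta_1,\dots,\eta_j$. Its Hausdorff distance from $K_{j+1}$ is at most $\eta_{j+1}$.

The point $a_j'$ is the only maximizer of the second coordinate over $K_j\cap\Sigma$. Hence, for $C_0=K_j$, Lemma 2.3 gives $p_0^k\to a_j'$. Choose $k_j\ge j$ such that
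$$(-1)^j\langle e_1,p_0^{k_j}\rangle>\tfrac12.\tag{6.1}$$
The projection is jointly continuous in the point and the compact convex set. So (6.1) remains true for all such $C_0$ within some Hausdorff distance $\varepsilon_j>0$ of $K_j$. Put
$$\eta_{j+1}:=2^{-j}\min\{1,\varepsilon_1,\dots,\varepsilon_j\}.$$

The sets $K_j$ converge to a compact convex set $K\ni0$ that lies within $\varepsilon_j$ of $K_j$ for every $j$. For $C_0=K$, all the inequalities (6.1) hold, so $(p_0^k)$ diverges. By Theorem 3.7, $\mathcal T$ has no fixed point, although $0\in M$.

**Example 6.3 (Theorem 4.1 fails with two unbounded sets).** Take $C_0=C_2=\mathcal H$, $C_1=\{0\}$ and $C_3=\{a\}$, with $a\ne0$. Then $M=\mathcal H$, whereas $\mathcal Tx=x+a$. The barrier cones in Definition 3.1 force $b_0=b_2=0$, which gives the correct range $Z=\{-a\}$.
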